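# The L-path-cut relaxation beyond three hops: an approximate max-flow min-cut theorem for undirected graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be an undirected graph with two terminals $s$ and $t$. For $L\le 3$, the trivial, $st$-cut and $L$-path-cut inequalities describe the polytope of the subgraphs containing $k$ edge-disjoint $st$-paths of length at most $L$. We determine what these inequalities guarantee when $L\ge4$. For arbitrary edge capacities, we show that there is an $st$-flow on paths of length at most $H$ whose value is at least $1-\varepsilon$ times the minimum capacity of an edge set meeting all $st$-paths of length at most $L$. Here $H$ depends only on $L$ and $\varepsilon$. For fixed $L\ge4$, $q=\lfloor (L-1)/2\rfloor$ and $\varepsilon\to0$, the logarithm of the least such $H$ has order $(\log\frac1\varepsilon)^{1-1/q}$ if $L$ is odd, and $(\log\frac1\varepsilon)^{1-1/q}(\log\log\frac1\varepsilon)^{1/q}$ if $L$ is even. Thus $H$ is unbounded, but grows more slowly than every power of $1/\varepsilon$. It follows that, for fixed $k$, every point of the linear relaxation, divided by $1-\varepsilon$ and truncated at 1, lies in the $k$ edge-disjoint paths polytope for a hop limit whose logarithm has this same order. This order is again optimal.

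*Keywords:* Hop-constrained paths; Length-bounded cut; Flow; Polytope; Randomized rounding

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with two distinguished nodes $s$ and $t$. An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. The *$k$ edge-disjoint $L$-hop-constrained paths problem* asks for a cheapest edge set containing $k$ edge-disjoint $L$-$st$-paths. We write $k\mathrm{HPP}_L(G)$ for the convex hull of the incidence vectors of its solutions, and $P_{k,L}(G)$ for the relaxation given by the trivial, $st$-cut and $L$-path-cut inequalities.

In [1], Bendali et al. proved that $P_{k,3}(G)=k\mathrm{HPP}_3(G)$, and proposed investigating their flow approach for $L\ge4$. Their theorem rests on a max-flow min-cut property: a minimum 3-path-cut is matched by a flow on paths of length at most 3. This property fails from four hops on. In this paper we show that, for every $L$, it can be restored up to a factor $1-\varepsilon$ by allowing longer paths, and we determine how long they must be. Put $q=\lfloor (L-1)/2\rfloor$ and

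$$
\Lambda_L(N)=\begin{cases}(\log N)^{1-1/q}&\text{if $L$ is odd,}\\ (\log N)^{1-1/q}(\log\log N)^{1/q}&\text{if $L$ is even.}\end{cases}
$$

Let $H_L(\varepsilon)$ be the least hop limit that suffices in all undirected graphs with edge capacities. Our main result is that, for every fixed $L\ge4$ and $\varepsilon\to0$,

$$
H_L(\varepsilon)=2^{\Theta(\Lambda_L(1/\varepsilon))}. \tag{1.1}
$$

The hop limit is therefore polylogarithmic in $1/\varepsilon$ for $L=4$, and equals $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$ for $L=5$. For fixed $k$, the same expression gives the least $H$ such that $\min\{1,x/(1-\varepsilon)\}\in k\mathrm{HPP}_H(G)$ for every $G$ and every $x\in P_{k,L}(G)$. This extends the theorem of [1], in approximate form, to all hop limits. It also shows that no $H$ works with $\varepsilon=0$ once $L\ge4$. The result is specific to undirected graphs. In directed graphs, paths of length $\Omega(\varepsilon^{-1/2})$ are needed for every $L\ge6$.

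The question comes from two ways of designing a network that is both survivable and fast. One may reserve disjoint short routes in advance, or one may only require that some short route remain after any $k-1$ failures. The 0–1 points of $P_{k,L}(G)$ are exactly the networks of the second kind. Gouveia and Leitner [2] show that the two models differ because Menger's theorem fails under hop constraints. Arslan et al. [3] solve the second model by means of length-bounded cuts, and Chekuri and Jain [4] give bicriteria approximation algorithms for it.

The $L$-path-cut inequalities were introduced by Dahl [5] for $k=1$. Before [1], complete descriptions were obtained by Huygens et al. [6] for $k=2$ and $L\le3$, and by Dahl et al. [7] for $L=2$. In [8], Huygens and Mahjoub give the additional inequalities needed for an integer formulation when $k=2$ and $L=4$. For general $L$, Botton et al. [9] use flows in the layered graphs of Gouveia [10].

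Length-bounded flows and cuts have also been studied for their own sake. Mahjoub and McCormick [11] show that the maximum flow and minimum cut values agree for $L\le3$ and may differ for $L\ge4$. Baier et al. [12] study the gaps and prove that, for $L\ge4$, the minimum cut is NP-hard to approximate within a factor 1.1377. Lee [13] obtains stronger hardness under the Unique Games Conjecture. Haeupler et al. [14] compute nearly maximum length-bounded flows, certified by fractional dual solutions rather than by edge sets.

The closest earlier work concerns Menger's theorem for short paths, whose study was begun by Lovász et al. [15]. In [16], Pyber and Tuza keep the number of paths and relax their length, as we do. They prove that if $s$ and $t$ are nonadjacent and no $k-1$ other nodes meet all $L$-$st$-paths, then there are $k$ internally disjoint $st$-paths of length $O(k^{L-2})$, for fixed $L$. That bound is polynomial and depends on the size of the cut. We are not aware of earlier estimates of $H_L(\varepsilon)$. Our upper bound starts from the classical idea of cutting distance labels at a random threshold, applied to distances in the layered graph. The new ingredients are a width attached to each node and nested intervals of random scale around the threshold.

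Section 2 fixes the notation and reduces the polyhedral question to the one on flows. Section 3 proves the lower bound in (1.1). Section 4 proves the upper bound and derives the consequences for the polytope. Section 5 lists some open questions.

## 2. Notations and preliminary results

### 2.1. Notations

Graphs are finite, may have parallel edges, and are undirected unless stated otherwise. Nodes other than $s$ and $t$ are *inner* nodes. For $x\in\mathbb R^E$ and $F\subseteq E$, we let $x(F)=\sum_{e\in F}x(e)$. The set of edges with exactly one end in $W\subseteq V$ is denoted by $\delta(W)$.

Logarithms are in base 2, and $0<\varepsilon<1$. Throughout, $L\ge4$ is fixed and $q=\lfloor (L-1)/2\rfloor$, so that $L=2q+1$ or $L=2q+2$. Constants in asymptotic notation may depend on $L$.

### 2.2. Valid inequalities and labelings

A *labeling* is a map $\varphi:V\to\{0,\dots,L+1\}$ with $\varphi(s)=0$ and $\varphi(t)=L+1$. An edge $uv$ is a *chord* if $|\varphi(u)-\varphi(v)|\ge2$. Let $T(\varphi)$ be the set of chords, and consider the inequality

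$$x(T(\varphi))\ge k. \tag{2.1}$$

If all labels are used, (2.1) is an $L$-path-cut inequality. If only $0$ and $L+1$ are used, it is an $st$-cut inequality. In the remaining cases $T(\varphi)$ contains an $st$-cut. Hence $P_{k,L}(G)$ consists of the points of $[0,1]^E$ that satisfy (2.1) for all labelings.

**Lemma 2.1.** *An edge set $C$ meets every $L$-$st$-path if and only if it contains $T(\varphi)$ for some labeling $\varphi$.*

**Proof.** An $st$-path without chords has at least $L+1$ edges. Conversely, if $C$ meets every $L$-$st$-path, label each node by its distance from $s$ in $G\setminus C$, truncated at $L+1$. □

The *depth* of a node under $\varphi$ is

$$\psi(v)=\max\{0,\min\{\varphi(v)-1,\ L-\varphi(v)\}\}\in\{0,\dots,q\}.$$

An edge whose ends differ in depth by at least 2 is a chord.

### 2.3. Flows and the polytope

Let $x\in\mathbb R_+^E$ be a vector of capacities, and put $\mathrm{cut}_L(x)=\min_\varphi x(T(\varphi))$. An *$H$-flow* assigns nonnegative weights to the $H$-$st$-paths. Its *value* is the total weight, and its *load* on an edge is the weight of the paths through that edge. Let $\mathrm{flow}_H(x)$ be the largest value of an $H$-flow with loads at most $x$. By linear programming duality,

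$$\mathrm{flow}_H(x)=\min\{x^Tz:\ z\ge0,\ z(P)\ge1\text{ for every $H$-$st$-path }P\}. \tag{2.2}$$

We study two quantities.

- $H_L(\varepsilon)$ is the least $H$ such that $\mathrm{flow}_H(x)\ge(1-\varepsilon)\,\mathrm{cut}_L(x)$ for all graphs and all capacities.
- $H_{k,L}(\varepsilon)$ is the least $H$ such that, for all $G$ and all $x\in P_{k,L}(G)$, the coordinatewise minimum $\min\{1,x/(1-\varepsilon)\}$ belongs to $k\mathrm{HPP}_H(G)$.

Their finiteness will follow from Section 4.

**Lemma 2.2.** *Suppose that a graph with unit capacities and nonnegative costs has an $st$-flow of value $k-\varepsilon$ and cost $C$. Then it has $k$ edge-disjoint $st$-paths of total cost at most $C/(1-\varepsilon)$.*

**Proof.** The maximum flow value is an integer, so it is at least $k$. With integer capacities, the minimum cost $g(\nu)$ of a flow of value $\nu$ is linear between consecutive integers, and at integers it is attained by an integral flow (see [17]). Thus $C\ge\varepsilon g(k-1)+(1-\varepsilon)g(k)\ge(1-\varepsilon)g(k)$. □

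**Theorem 2.1.** *Let $k\ge1$ and $H=H_L(\varepsilon/k)$. Then $H_L(\varepsilon)\le H_{k,L}(\varepsilon)\le H(kH+1)$.*

**Proof.** For the first inequality, take capacities $x$ on a graph $G$, scaled so that $\mathrm{cut}_L(x)=1$. Truncate them at 1, and add $k-1$ new edges $st$ of value 1. The resulting point satisfies (2.1). After division by $1-\varepsilon$ and truncation, it is a convex combination of solutions with hop limit $H_{k,L}(\varepsilon)$. In each of these solutions, one of the $k$ paths avoids the new edges. These paths form a flow of value 1 in $G$ with loads at most $x/(1-\varepsilon)$.

For the second inequality, let $x\in P_{k,L}(G)$, $c\in\mathbb R_+^E$ and $H'=H(kH+1)$. There is an $H$-flow of value $k-\varepsilon$ with loads at most $x$. Consider the linear program, in path variables, that minimizes the $c$-cost of an $H$-flow of value $k-\varepsilon$ with loads at most 1. Its optimum is at most $c^Tx$.

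The loads sum to at most $kH$, so at most $kH$ capacity constraints are tight. An optimal extreme point therefore uses at most $kH+1$ paths, whose union has at most $H'$ edges. By Lemma 2.2, this union contains $k$ edge-disjoint $st$-paths of total cost at most $c^Tx/(1-\varepsilon)$. Each has length at most $H'$.

Since $c\ge0$ is arbitrary, $x/(1-\varepsilon)$ dominates a point of $k\mathrm{HPP}_{H'}(G)$. Supersets of solutions are solutions, so every point of $[0,1]^E$ that dominates a point of this polytope belongs to it. □

## 3. A lower bound on the hop limit

In this section we construct capacities for which $\mathrm{cut}_L$ equals the ordinary minimum cut, while every nearly maximum flow needs long paths.

Let $m$ be a large integer and $n=2^m$. Take the complete graph on the nodes $s,1,\dots,n,t$. For $i=0,\dots,m$, define a random $st$-path $P_i$ as follows. Split $\{1,\dots,n\}$ into consecutive blocks of size $2^i$, choose one node uniformly and independently from each block, and visit the chosen nodes in increasing order.

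The parameters depend on $L$.

- If $L=4$, put $K=4$ and $\mu_i=1$ for all $i$.
- If $L\ge5$, let $\kappa(b)=1$ for odd $L$ and $\kappa(b)=\log b$ for even $L$. Let $b\ge2$ be the least integer with
$$b^q\kappa(b)\ge2^{q+7}m. \tag{3.1}$$
Put $\rho(a)=(n/a)^{1/b}$, $K=13b$ and $\mu_i=\lceil\rho(2^i)\rceil$. We take $m$ large enough that $b\ge2^{14}$.

Give weight $K$ to each path $(s,v,t)$, and weight $\mu_i2^i$ to $P_i$. Let $x(e)$ be the expected total weight of the paths through $e$.

Call $\delta(\{s,1,\dots,j\})$, for $0\le j\le n$, a *threshold cut*. Every edge lies in a threshold cut, and each of our paths crosses each threshold cut exactly once. So all these cuts have capacity

$$U=Kn+\sum_{i=0}^m\mu_i2^i.$$

The sum is at most $2n$ when $L=4$. When $L\ge5$, it is at most $2n\sum_{j\ge0}2^{-j/2}<7n$. In both cases $Kn\le U\le2Kn$.

Since $P_i$ has more than $n/2^i$ edges, $x(E)\ge n\sum_i\mu_i$. Moreover, (3.1) gives $m/b=\Theta(\Lambda_L(n))$ for $L\ge5$. Therefore

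$$
\frac{x(E)}U\ge\frac m8\quad(L=4),\qquad\quad \frac{x(E)}U\ge\frac{2^{m/b}}{26b}=2^{\Omega(\Lambda_L(n))}\quad(L\ge5). \tag{3.2}
$$

**Lemma 3.1.** $\mathrm{cut}_L(x)=U$.

**Proof.** The threshold cuts give $\mathrm{cut}_L(x)\le U$. For the converse, fix a labeling $\varphi$, and let $a_p$ be the number of nodes of depth at least $p$. Put $q'=q$ if $L$ is even and $q'=q-1$ if $L$ is odd.

Every path $(s,v,t)$ has a chord, and it has two if $\psi(v)\ge1$. Hence $x(T(\varphi))\ge U+R-F$, where

$$
R=Ka_1+\sum_i\mu_i2^i\Pr[P_i\text{ has at least two chords}],\qquad F=\sum_i\mu_i2^i\Pr[P_i\text{ has no chord}].
$$

We have to prove that $F\le R$.

A path without chords contains an edge with labels $q+1$ and $q+2$. The ends of this edge have depths $q$ and $q'$. A given inner node lies on $P_i$ with probability $2^{-i}$, and two given inner nodes do so with probability at most $4^{-i}$. Thus

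$$F\le\sum_i\mu_i\min\{2^i,\ a_q,\ a_qa_{q'}/2^i\}. \tag{3.3}$$

If $L=4$, this gives $F\le4a_1\le R$. From now on let $L\ge5$. We may assume that $a_q\ge1$, since otherwise $F=0$. Put

$$g_p=\log(a_p/a_q),\qquad \omega=\min\{b,\ 1+g_{q'}\}.$$

*An upper bound on $F$.* We use $\mu_i\le2\rho(2^i)$ in (3.3). If $2^i\le a_q$, then $2^i\rho(2^i)\le a_q\rho(a_q)(2^i/a_q)^{1/2}$. These indices contribute at most $7a_q\rho(a_q)$.

The other indices contribute at most $2a_q\rho(a_q)/(1-2^{-1/b})\le4b\,a_q\rho(a_q)$. Their contribution is also at most

$$2a_q\rho(a_q)\sum_{2^i>a_q}\min\{1,a_{q'}/2^i\}\le2(g_{q'}+3)\,a_q\rho(a_q).$$

Consequently,

$$F\le13\,\omega\,a_q\rho(a_q). \tag{3.4}$$

*Lower bounds on $R$.* Let $2\le p\le q$ and $i_0=\lceil\log a_{p-1}\rceil+1$. Suppose that $P_i$ contains a node of depth at least $p$ and no other node of depth at least $p-1$. Then both edges of $P_i$ at that node are chords. For $i_0\le i\le m$, the independence of the blocks shows that this event has probability at least

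$$a_p2^{-i}(1-a_{p-1}2^{-i})\ge a_p2^{-i-1}.$$

Since $a_1\ge a_p$, it follows that

$$
R\ge\frac{a_p}2\Big(K+\sum_{i=i_0}^m\mu_i\Big)\ge\frac{a_p}2\sum_{i=i_0}^{i_0+b-1}\rho(2^i)\ge\frac b8\,a_p\,\rho(a_{p-1}). \tag{3.5}
$$

The second inequality holds because $K\ge b$ and $\rho(2^i)<1$ for $i>m$. The third holds because every index in the sum is at most $\log a_{p-1}+2b$.

*Comparison.* Suppose that $F>R$. By (3.4) and (3.5), $b\,2^{g_p-g_{p-1}/b}<2^7\omega$, that is,

$$g_{p-1}>b\,\big(g_p+\log(b/\omega)-7\big),\qquad p=2,\dots,q. \tag{3.6}$$

We claim that $g_{q-1}\ge2^{-9}b\kappa(b)$. If $L$ is even, then $\omega=1$, and (3.6) for $p=q$ gives $g_{q-1}>\frac12b\log b$. If $L$ is odd and $g_{q-1}<2^{-9}b$, then $\omega\le2^{-8}b$. But then (3.6) gives $g_{q-1}>b$, which is absurd. This proves the claim.

In particular $g_p\ge14$ for $p\le q-1$. As $\omega\le b$, (3.6) yields $g_{p-1}\ge bg_p/2$ for $2\le p\le q-1$. By (3.1),

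$$g_1\ge2^{-q-7}b^{q-1}\kappa(b)\ge m/b.$$

On the other hand, $13b\,a_1\le R<F\le13b\,a_q2^{m/b}$, so $g_1<m/b$. This contradiction completes the proof. □

**Theorem 3.1.** *As $\varepsilon\to0$, we have $H_4(\varepsilon)=\Omega(\log\frac1\varepsilon)$, and $H_L(\varepsilon)\ge2^{\Omega(\Lambda_L(1/\varepsilon))}$ for every fixed $L\ge5$.*

**Proof.** Let $n$ be the largest power of 2 with $(n+2)^2\le1/\varepsilon$, and let $H=H_L(\varepsilon)$. By Lemma 3.1, the capacities $x$ admit an $H$-flow of value between $(1-\varepsilon)U$ and $U$. This flow leaves at most $\varepsilon U$ of capacity unused in each threshold cut, and hence on each edge. Summing the loads over all edges gives

$$HU\ge x(E)-(n+2)^2\varepsilon U\ge x(E)-U.$$

The result follows from (3.2). □

## 4. Approximate description of $k\mathrm{HPP}_H(G)$

We now prove the matching upper bound. In view of (2.2), we fix lengths $z\in\mathbb R^E_+$ such that

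$$z(P)\ge1\quad\text{for every $st$-path $P$ with at most $2h$ edges}. \tag{4.1}$$

The integer $h$ will be chosen later. Our aim is a random labeling in which each edge $e$ is a chord with probability at most $z(e)/(1-\varepsilon)$.

### 4.1. Smoothed hop distances

We first assign to every node a position $\pi(v)$ and a width $y(v)$. Along an edge, the position may change by more than the length of the edge. The excess is bounded by the width, and it disappears when the width changes substantially.

**Lemma 4.1.** *Let $A\ge1$, $D=2A+2$, $\theta=D/(D+1)$ and $\eta=\theta^{h+1}$. If (4.1) holds, there are functions $\pi,y:V\to[0,1]$ such that*

$$\pi(s)+y(s)\le\eta,\qquad \pi(t)-y(t)\ge1-\eta, \tag{4.2}$$

*and, for every edge $e=uv$,*

$$|\pi(u)-\pi(v)|+A\,|y(u)-y(v)|\le z(e)+\min\{y(u),y(v)\}. \tag{4.3}$$

**Proof.** For $j\in\mathbb Z$, let $d_j(v)$ be the least $z$-length of an $sv$-path with at most $j$ edges, truncated at 1. If there is no such path, and in particular if $j<0$, put $d_j(v)=1$. Then $d_j(v)$ is nonincreasing in $j$, and $d_{j+1}(v)\le d_j(u)+z(e)$ for every edge $e=uv$. Define

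$$\alpha(v)=(1-\theta)\sum_{i\ge0}\theta^id_{h-i}(v),\qquad \beta(v)=(1-\theta)\sum_{i\ge0}\theta^id_{h+i}(v).$$

We have $\alpha\ge d_h\ge\beta$. Put $\pi=(\alpha+\beta)/2$ and $y=(\alpha-\beta)/D$, so that $\beta\le\pi-y$ and $\pi+y\le\alpha$. Now $\alpha(s)=\eta$, and $\beta(t)\ge1-\eta$ by (4.1). This gives (4.2).

Let $e=uv$. Separating the term $i=0$ in each sum, we obtain

$$\beta(v)\le(1-\theta)\alpha(v)+\theta\big(\beta(u)+z(e)\big),\qquad \alpha(u)\ge(1-\theta)\beta(u)+\theta\big(\alpha(v)-z(e)\big).$$

As $(1-\theta)/\theta=1/D$, these inequalities read

$$\beta(v)-\beta(u)\le z(e)+y(v),\qquad \alpha(v)-\alpha(u)\le z(e)+y(u).$$

Since $G$ is undirected, they also hold with $u$ and $v$ exchanged. Hence

$$
\begin{aligned}
|\pi(u)-\pi(v)|+\tfrac D2|y(u)-y(v)|&=\max\{|\alpha(u)-\alpha(v)|,\ |\beta(u)-\beta(v)|\}\\
&\le z(e)+\max\{y(u),y(v)\}.
\end{aligned}
$$

Subtracting $|y(u)-y(v)|$ from both sides gives (4.3). □

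### 4.2. Random labelings

Let $\varepsilon$ be sufficiently small, and put $\ell=\log(1/\varepsilon)$ and $X=\varepsilon^{-2}$. In this section, $b$ and $M$ are defined by

$$
b=\begin{cases}\lceil\ell\rceil&\text{if }L=4,\\ \lceil\ell^{1/q}\rceil&\text{if $L$ is odd},\\ \lceil(\ell/\log\ell)^{1/q}\rceil&\text{if $L\ge6$ is even},\end{cases}
\qquad
M=\begin{cases}32q&\text{if $L$ is odd},\\16qb&\text{if $L$ is even}.\end{cases}
$$

Let $R_q=1$, and $R_{p-1}=(MR_p)^b$ for $p=q,\dots,2$.

Let $\sigma$ be the random variable with values in $[2,X]$ such that

$$\Pr[\sigma>\xi]=(2/\xi)^{1-1/b}\qquad\text{for }2\le\xi<X.$$

Put $\sigma_p=R_p\sigma$, and note that $\sigma_{p-1}\ge4\sigma_p$. For $\xi>0$, let $S(\xi)=2(\xi/2)^{1/b}$. Then $\Pr[\sigma>\xi]\le S(\xi)/\xi$, with equality when $2\le\xi<X$. Integration gives

$$\mathbb E\min\{\sigma,\xi\}\le b\,S(\xi)\qquad\text{for all }\xi>0. \tag{4.4}$$

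We apply Lemma 4.1 with $A=1+4\,\mathbb E\sigma_1$. By (4.4), $R_1\le A\le9bR_12^{2\ell/b}$. Also $R_1=1$ if $q=1$, and $\log R_1\le2b^{q-1}\log M$ if $q\ge2$. Substituting the values of $b$ and $M$, we get

$$A=O(\ell)\quad(L=4),\qquad A=2^{O(\Lambda_L(1/\varepsilon))}\quad(L\ge5). \tag{4.5}$$

In particular, for small $\varepsilon$,

$$A\le\tfrac\varepsilon2(X-1). \tag{4.6}$$

Since $\eta\le e^{-h/(D+1)}$ and $R_1\le X$, we can choose $h=O(A\ell)$ such that

$$\eta\,(1+2R_1X)\le\varepsilon/4. \tag{4.7}$$

All these parameters depend only on $L$ and $\varepsilon$.

Now choose $r$ uniformly in $I=[\varepsilon/4,\,1-\varepsilon/4]$, independently of $\sigma$. A node $v$ is on the *left* if $\pi(v)<r$, and on the *right* otherwise. By (4.2) and (4.7), $s$ is on the left and $t$ is on the right. For an inner node $v$, put

$$\psi(v)=\big|\{p\in\{1,\dots,q\}:\ |\pi(v)-r|<\sigma_p\,y(v)\}\big|.$$

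Let $\varphi(v)=1+\psi(v)$ if $v$ is on the left, and $\varphi(v)=L-\psi(v)$ if it is on the right. Together with $\varphi(s)=0$ and $\varphi(t)=L+1$, this defines a labeling in which $v$ has depth $\psi(v)$.

For a given $\sigma$, let $\lambda(e)$ be the measure of the set of $r\in I$ for which $e$ is a chord. An edge whose ends are on the same side and have depth 0 is not a chord. Hence, for $e=uv$,

$$\lambda(e)\le|\pi(u)-\pi(v)|+2\sigma_1\max\{y(u),y(v)\}. \tag{4.8}$$

Call $uv$ *balanced* if $\max\{y(u),y(v)\}\le2\min\{y(u),y(v)\}$.

**Lemma 4.2.** *If $e$ is not balanced, or is incident with $s$ or $t$, then $\mathbb E\lambda(e)\le z(e)$.*

**Proof.** Suppose that $e=uv$ is not balanced, and let $\Delta=|y(u)-y(v)|$. The smaller width is less than $\Delta$, and the larger one is less than $2\Delta$. By (4.8) and (4.3),

$$\mathbb E\lambda(e)\le|\pi(u)-\pi(v)|+(A-1)\Delta\le z(e).$$

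Next let $e=sv$ be balanced. By (4.2) and (4.3), $y(v)\le2\eta$ and $\pi(v)\le z(e)+\eta$. If $e$ is a chord, then $v$ is on the right or has positive depth. By (4.7), this implies

$$r\le\pi(v)+\sigma_1y(v)\le z(e)+\varepsilon/4.$$

Thus $\lambda(e)\le z(e)$. In the same way, a balanced edge $e=vt$ can be a chord only if $r\ge1-\varepsilon/4-z(e)$. □

**Lemma 4.3.** *If $e=uv$ is a balanced edge between inner nodes, then $\mathbb E\lambda(e)\le(1+\varepsilon/2)\,z(e)$.*

**Proof.** Assume that $\pi(u)\le\pi(v)$, and let $w=\min\{y(u),y(v)\}$. Both widths lie in $[w,2w]$. If $w=0$, the result follows from (4.8) and (4.3). Otherwise put $\xi=(\pi(v)-\pi(u))/w$. By (4.3),

$$z(e)\ge w(\xi-1). \tag{4.9}$$

If $\xi\ge X$, then (4.8), (4.6) and (4.9) give

$$\mathbb E\lambda(e)\le w(\xi-1+A)\le(1+\varepsilon/2)\,z(e).$$

So let $\xi<X$.

The ends of $e$ are on opposite sides when $r$ lies in the interval $J=(\pi(u),\pi(v)]$, of length $w\xi$. Let $r\in J$. If $\sigma>\xi$, both ends have depth $q$, and $e$ is not a chord.

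When $L$ is odd we can say more. If $\sigma_{q-1}>\xi$, both ends have depth at least $q-1$. If moreover $r-\pi(u)<\sigma w$, then $\varphi(u)=q+1$ and $\varphi(v)\in\{q+1,q+2\}$, so again $e$ is not a chord.

Thus $e$ fails to be a chord on a part of $J$ of measure at least $wB$, where

$$B=\begin{cases}\xi\cdot\mathbf 1[\sigma>\xi]&\text{if $L$ is even,}\\ \min\{\sigma,\xi\}\cdot\mathbf 1[\sigma_{q-1}>\xi]&\text{if $L$ is odd.}\end{cases}$$

Now let $r\notin J$, and suppose that $e$ is a chord. Then one end has depth $p\ge2$ and the other has depth at most $p-2$. The position of the first is within $2\sigma_pw$ of $r$. The position of the second is at distance at least $\sigma_{p-1}w$ from $r$. So $\xi>\sigma_{p-1}-2\sigma_p\ge\sigma_{p-1}/2$, and $r$ is within $2\sigma_pw$ of $J$. Therefore

$$\lambda(e)\le w(\xi-B+C),\qquad\text{where}\quad C=\sum_{p=2}^q4\sigma_p\cdot\mathbf 1[\sigma_{p-1}<2\xi].$$

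If $\xi<2$, then $B=\xi$ and $C=0$, so $\lambda(e)=0$. Let $2\le\xi<X$. By (4.9), it suffices to prove that $\mathbb EB-\mathbb EC\ge1$. For both parities of $L$,

$$\mathbb EB\ge\xi\Pr[\sigma>\xi]=S(\xi)\ge2. \tag{4.10}$$

By (4.4) and the identity $R_{p-1}^{1/b}=MR_p$,

$$\mathbb EC\le\sum_{p=2}^q4R_p\,b\,S(2\xi/R_{p-1})\le\frac{8qb}M\,S(\xi). \tag{4.11}$$

If $L$ is even, then $\mathbb EC\le S(\xi)/2$, and we are done.

Let $L$ be odd, and put $\xi'=2\xi/R_{q-1}<\xi$. If $\xi'\le2$, then $C=0$ and (4.10) suffices. Otherwise, since $\sigma>\xi'$ implies $\sigma_{q-1}>\xi$,

$$\mathbb EB\ge\int_{\xi'}^{\xi}\Pr[\sigma>\tau]\,d\tau=b\,S(\xi)\Big(1-\frac{2^{1/b}}M\Big)\ge\frac b2S(\xi).$$

By (4.11), $\mathbb EC\le\frac b4S(\xi)$. As $b\ge2$ and $S(\xi)\ge2$, the difference is at least 1. □

### 4.3. The polytope

The preceding lemmas yield our main result.

**Theorem 4.1.** *For every fixed $L\ge4$, as $\varepsilon\to0$,*

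$$H_L(\varepsilon)=2^{\Theta(\Lambda_L(1/\varepsilon))}.$$

*For $L=4$ we have, more precisely, $\Omega(\log\frac1\varepsilon)\le H_4(\varepsilon)\le O(\log^2\frac1\varepsilon)$.*

**Proof.** The lower bounds are those of Theorem 3.1. For the upper bounds, take capacities $x$ on an undirected graph, and let $z$ attain the minimum in (2.2) for $H=2h$. By Lemmas 4.2 and 4.3, each edge $e$ is a chord of the random labeling with probability at most

$$\frac{1+\varepsilon/2}{1-\varepsilon/2}\,z(e)\le\frac{z(e)}{1-\varepsilon}.$$

Hence

$$(1-\varepsilon)\,\mathrm{cut}_L(x)\le(1-\varepsilon)\,\mathbb E\,x(T(\varphi))\le x^Tz=\mathrm{flow}_{2h}(x).$$

So $H_L(\varepsilon)\le2h=O(A\ell)$, and (4.5) gives the stated bounds. □

Combining Theorems 2.1 and 4.1, we obtain the following.

**Corollary 4.1.** *Fix $L\ge4$. For all $k\ge1$ and $\varepsilon\le1/4$, there is an integer $H\le k\cdot2^{O(\Lambda_L(k/\varepsilon))}$ such that, for every undirected graph $G$,*

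$$x\in P_{k,L}(G)\quad\Longrightarrow\quad\min\{1,x/(1-\varepsilon)\}\in k\mathrm{HPP}_H(G).$$

*For fixed $k$ and $\varepsilon\to0$, the least such $H$ is $2^{\Theta(\Lambda_L(1/\varepsilon))}$. In particular, there is no $H$ such that $P_{k,L}(G)\subseteq k\mathrm{HPP}_H(G)$ for all $G$.*

For nonnegative costs, the value of the relaxation with $L$ hops is thus at least $1-\varepsilon$ times the integer optimum with $H$ hops. For the 0–1 points of the relaxation, we also obtain the optimal average length of $k$ disjoint paths.

**Corollary 4.2.** *Fix $L\ge4$ and let $k\to\infty$. If no $k-1$ edges of $G$ meet all $L$-$st$-paths, then $G$ has $k$ edge-disjoint $st$-paths of average length $2^{O(\Lambda_L(k))}$. For graphs with parallel edges, this is optimal up to the constant in the exponent.*

**Proof.** Let $H=H_L(1/(2k))$. By Lemma 2.1, there is an $H$-flow of value $k-\frac12$ with loads at most 1. Lemma 2.2, with unit costs, gives $k$ edge-disjoint paths of total length at most $2kH$.

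Conversely, use the capacities $x$ of Section 3, with $n$ the largest power of 2 such that $nU\le k$. Then $k=O(nU)$ and $\log n=\Theta(\log k)$. The numbers $nx(e)$ are integers. Take $nx(e)$ copies of each edge $e$, and add $k-nU$ edges $st$. By Lemma 3.1, no $k-1$ edges meet all $L$-$st$-paths. Every edge lies in an $st$-cut with exactly $k$ edges, so any $k$ edge-disjoint $st$-paths use all the edges. Their average length is $\Omega(x(E)/U)$, and (3.2) applies. □

Finally, neither the restriction to undirected graphs nor the factor $k$ in Corollary 4.1 can be removed in general.

**Proposition 4.1.**

1. *For $L\ge6$, the analogue of $H_L(\varepsilon)$ for directed graphs is $\Omega(\varepsilon^{-1/2})$.*
2. *For $L\ge5$, $k\ge2$ and every $\varepsilon$, we have $H_{k,L}(\varepsilon)\ge k$.*

**Proof.** (1) Take the dipath $P=(s,p_0,\dots,p_n,t)$. For $i=1,\dots,n$, add the dipath $(s,v_i,t)$ and the *backward* arcs $(v_i,p_{i-1})$ and $(p_i,v_i)$. All capacities are 1.

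A set of at most $n$ arcs that meets all dipaths $(s,v_i,t)$ consists of exactly one arc of each. It therefore misses one of the dipaths

$$(s,p_0,p_1,v_1,t),\qquad(s,v_n,p_{n-1},p_n,t),\qquad(s,v_i,p_{i-1},p_i,p_{i+1},v_{i+1},t)\quad(1\le i<n).$$

So $n+1$ arcs are needed to meet all dipaths of length at most 6.

Each proper initial segment of the order $s,p_0,v_1,p_1,\dots,v_n,p_n,t$ has exactly $n+1$ outgoing arcs. A flow of value at least $n+1-\gamma$ thus sends at most $\gamma$ along each backward arc, and at least $1-\gamma$ along $(s,p_0)$. A dipath starting with $(s,p_0)$ can leave $P$ only by one of the $n$ arcs $(p_i,v_i)$. If $(n+1)\gamma<1$, then $P$ itself has positive weight. Hence length $n+2$ is needed whenever $\varepsilon<(n+1)^{-2}$.

(2) Let $n=k-1$. Take the undirected path $P=(s,p_1,\dots,p_n,t)$, the paths $(s,v_i,t)$ and the edges $v_ip_i$, for $i=1,\dots,n$. As in (1), the paths $(s,p_1,v_1,t)$, $(s,v_n,p_n,t)$ and $(s,v_i,p_i,p_{i+1},v_{i+1},t)$ show that no $n$ edges meet all 5-$st$-paths. So the all-ones vector belongs to $P_{k,L}(G)$.

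Every edge other than the edges $v_ip_i$ lies in an $st$-cut with $k$ edges, and is therefore used by any $k$ edge-disjoint $st$-paths. By parity at $p_i$, the edge $v_ip_i$ is not used. Hence $P$, which has length $k$, is one of the paths. □

## 5. Concluding remarks

We have studied the $st$-cut and $L$-path-cut inequalities in undirected graphs for every fixed $L\ge4$. They guarantee a flow on paths of bounded length with an arbitrarily small loss, but never with zero loss. We have determined the required length up to a constant factor in its logarithm, both for flows and, when $k$ is fixed, for the $k$ edge-disjoint paths polytope. The upper bound is constructive: the cut is obtained from a solution of (2.2), the hop distances and two random numbers.

The point $\min\{1,x/(1-\varepsilon)\}$ does not depend on the terminals. So if $x$ satisfies the inequalities for several pairs of terminals, this one point lies in the $H$-hop polytope of each pair. We do not claim that it lies in the convex hull of the networks that serve all pairs at once.

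Several questions remain. For $L=4$, our bounds leave a gap between $\log\frac1\varepsilon$ and $\log^2\frac1\varepsilon$. We have not determined the constants in the exponent of (1.1) or their dependence on $L$. Finally, for $L\ge5$, the order of $H_{k,L}(\varepsilon)/k$ is open when $k$ and $1/\varepsilon$ grow together.
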